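# Estimating a sparse principal component from the unordered set of empirical eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the eigenvectors of a sample covariance matrix reveal once they are shuffled, so that their eigenvalues and ranks are lost. We work in the Gaussian spiked covariance model with $N$ variables and $T$ samples. The ratio $N/T$ tends to a limit in $(0,1)$, and the signal $\theta$ stays a fixed distance below the spectral transition $\theta=1$. For a random component with $k=o(N)$ nonzero entries of equal magnitude, we prove an all-or-nothing transition at $\theta^4=\frac{16}{3}\frac kN\log\frac Nk$. Recovery takes time $N^{O(D)}$ if $D\le k\ll\theta(ND^3/\log N)^{1/4}$. If $k\gg\theta(ND^3)^{1/4}$, polynomials of degree $D=o(N)$ cannot separate the shuffled basis from a uniformly random one. We also analyse the exact ground state of the spin glass of Monasson and Villamaina, for components whose largest entry does not vanish. It is correlated with the component at every fixed $0<\theta<1$, so the second transition suggested by their simulations is a finite-size effect. For a component on one site, the true threshold is $\theta^4=64(\pi-3)\log N/N$.

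## Introduction

Large data sets are commonly summarized by a few leading eigenvectors of their covariance matrix. This summary fails when the number $T$ of observations is comparable to the number $N$ of variables and the signal is weak. Below a critical strength, the top empirical eigenvector becomes orthogonal to the true component [2–4]. Monasson and Villamaina [1] pointed out that the information is then spread over all the eigenvectors. They built an estimator that combines them, and found numerical evidence of a second transition, inside the weak-signal phase, below which that estimator fails.

Their measure of information and their estimator both assume that each eigenvector comes with its eigenvalue. In this Letter we ask what the eigenvectors know by themselves, when they are handed over in random order. Second moments are then useless, since the projectors on any orthonormal basis add up to the identity. We show that a sparse component can still be found, and we locate the threshold exactly. The same estimates give the large-$N$ behaviour of the estimator of [1].

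We observe $T$ independent centred Gaussian vectors with covariance $C=\mathrm{Id}+(\gamma-1)\xi\xi^\top$, where $\xi\in\mathbb R^N$ is a unit vector. The sample covariance matrix $\hat C$ has eigenvalues $\hat\lambda_1>\dots>\hat\lambda_N$ and unit eigenvectors $\hat\xi_m$, taken with independent random signs. Let $U$ be the matrix with columns $\hat\xi_m$. Let $V$ be obtained from $U$ by a uniformly random permutation of the columns, which is not revealed. Put
$$r=\frac NT,\qquad \theta=\frac{\gamma-1}{\sqrt r},$$
so that the spectral transition $\gamma_c=1+\sqrt r$ is at $\theta=1$.

**Throughout, $r$ converges to a limit in $(0,1)$, and $0<\theta\le\theta_0$ for a fixed $\theta_0<1$.** The signal $\theta$ may depend on $N$, and all parameters are known. Limits of random quantities are in probability, and $A\ll B$ means $A/B\to0$.

We know of no earlier study of inference from $V$. The closest work is by Bogomolny [5], who computed the pooled distribution of the overlaps with a known spike in the Wigner ensemble, including its leading deviation from the Gaussian law. Our thresholds have the form found for sparse spiked tensors of order four [6,8], and we borrow methods from [6–8]. The search for a non-Gaussian direction in independent samples is also related [9,10]. Here, however, the "samples" are exactly orthonormal and only exchangeable.

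## The spiked covariance model

We use two known facts [3,12]. The empirical distribution of the eigenvalues converges to the Marchenko–Pastur law $\mu$, under which $x=(\hat\lambda-1)/\sqrt r$ has mean zero and variance one. Moreover, $\hat\lambda_1\le(1+\sqrt r)^2+o(1)$ when $\theta\le\theta_0$.

The overlap profile studied in [1] is
$$W^2(\hat\lambda)=\frac{\hat\gamma-\gamma}{\hat\gamma-\hat\lambda}=\frac{\gamma}{\gamma+\theta(\theta-x)},\qquad \hat\gamma=\gamma+\frac{r\gamma}{\gamma-1}.\tag{1}$$
The Stieltjes transform of $\mu$ gives the sum rule $\int W^2d\mu=1$ for $\theta<1$. We write $W_m=W(\hat\lambda_m)$.

The following picture guides the proofs. Let $y$ be a unit vector with $y\cdot\xi=\rho$. The numbers $\sqrt N\,y\cdot\hat\xi_m$ are nearly independent Gaussians, with variances $1+\rho^2(W_m^2-1)$. After shuffling, only their histogram is visible. It has unit variance for every $y$, but for small $\theta$ it has excess kurtosis $3\rho^4\theta^2$. At $\rho=1$, its relative entropy with respect to the Gaussian law is therefore about $(3\theta^2)^2/48$ per eigenvector.

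## Information on the top component in the unordered eigenvectors

Let $\mathcal X_k$ be the set of vectors with exactly $k$ nonzero entries, each equal to $\pm1/\sqrt k$. The information suggested by the picture above, and the entropy of the prior, are
$$J=\tfrac3{16}N\theta^4,\qquad H=k\log(N/k).$$

**Theorem 1.** *Let $1\le k=o(N)$, and let $\xi$ be uniform in $\mathcal X_k$.*

*(i) If $\liminf J/H>1$, there is a unit vector $\hat y$, computed from $V$, such that $|\hat y\cdot\xi|\to1$.*

*(ii) If $\limsup J/H<1$, then $\hat y\cdot\xi\to0$ for every unit vector $\hat y$ computed from $V$ and the list of eigenvalues.*

When eigenvalues and eigenvectors are paired, the required signal is of order $\theta\sim(H/N)^{1/2}$ [13]. Losing the pairing changes the exponent from $1/2$ to $1/4$. At any fixed weak signal, every sublinear sparsity remains recoverable.

The proof of (i) uses a prior-independent score, a truncated form of $\sum_m(y\cdot\hat\xi_m)^4$. This is the inverse participation ratio of the candidate $y$ in the empirical eigenbasis.

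## Inference of a sparse component in limited time

The estimator of Theorem 1 searches through all of $\mathcal X_k$. Faster ones are obtained by minimizing $\|V^\top y\|_1$ over sparser vectors $y$. We write $\mathbb E_0$ and $\mathrm{Var}_0$ for mean and variance when $V$ is a Haar orthogonal matrix.

**Theorem 2.** *Let $\xi$ be uniform in $\mathcal X_k$, and let $1\le D=o(N)$.*

*(i) If $D\le k\ll\theta(ND^3/\log N)^{1/4}$, an algorithm that runs on $V$ in time $N^{O(D)}$ returns a unit vector $\hat y$ with $|\hat y\cdot\xi|\to1$.*

*(ii) If $k\gg\theta(ND^3)^{1/4}$, there is a set of spectra, of probability tending to one, on which*
$$\big|\mathbb E[f(V)\mid\text{spectrum}]-\mathbb E_0f\big|\le o(1)\sqrt{\mathrm{Var}_0f}$$
*uniformly over polynomials $f$ of degree at most $D$ in the entries of $V$.*

The two conditions match up to a factor $(\log N)^{1/4}$. With the eigenvalues attached, the corresponding boundary is $k\approx\theta\sqrt{ND}$ [7]. At fixed $\theta$ and bounded $D$, shuffling thus moves it from $N^{1/2}$ to $N^{1/4}$. Part (ii) concerns polynomials only. Such bounds are customary evidence of computational hardness, but they do not imply it [14].

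## Transition in the spin-glass estimator

We now restore the eigenvalues. The estimator of [1] is the vector
$$M=\frac1{\sqrt N}\sum_{m=1}^N\sigma_mW_m\hat\xi_m,\qquad\sigma_m=\pm1,\tag{2}$$
whose signs are chosen to maximize $\sum_iM_i^4$. It satisfies $|M|\to1$. For $\xi=(1,0,\dots,0)$ and $r=1/2$, simulations up to $N=80$ suggested a transition at $\gamma/\gamma_c\simeq0.83$ [1]. A version with continuous variables was later studied by the replica method [11].

**Theorem 3.** *Let $\xi$ be deterministic, with $\max_i|\xi_i|\to a\in(0,1]$, and let $M$ be any ground state.*

*(i) If $\theta$ is bounded away from zero, then*
$$\sqrt{2/\pi}\;a-o(1)\le|M\cdot\xi|\le\sqrt{2/\pi}+o(1).$$

*(ii) Let $\theta\to0$, and define*
$$\theta_*^4=\frac{64(\pi-3)}{a^4(2-a^2)^2}\,\frac{\log N}{N}.\tag{3}$$
*Then $|M\cdot\xi|\to\sqrt{2/\pi}\;a$ if $\liminf\theta/\theta_*>1$, and $M\cdot\xi\to0$ if $\limsup\theta/\theta_*<1$.*

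For the one-site component, the limiting overlap is $\sqrt{2/\pi}\approx0.80$ throughout $1<\gamma<\gamma_c$. **There is no second transition at fixed $\gamma$.** The ground state is also correlated with the power-law components $\xi_i\propto i^{-s}$ of [1] throughout this range, for every $s>1/2$.

The slow decay of $\theta_*$ suggests why simulations indicate otherwise. Extrapolating (3) to finite sizes, with $a=1$ and $r=1/2$, puts the crossover at $\gamma/\gamma_c\approx0.93$ for $N=80$ and $0.71$ for $N=10^4$. The limit is $1/\gamma_c\approx0.59$.

For $k=1$, the constant in (3) exceeds the constant $16/3$ of Theorem 1 by the factor $12(\pi-3)\approx1.70$. Between the two thresholds, the shuffled eigenvectors determine the component, while the spin glass fails even though it uses the eigenvalues.

## Conclusions

Below the spectral transition, an unordered eigenbasis still carries information on a sparse principal component. For small signals this information is of order $N\theta^4$, and it governs a sharp transition. The spin glass of [1] switches on at the same scale, with a larger constant.

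We have not treated linear sparsity, the case $r\ge1$, or the window around $\gamma_c$, where $W^2$ becomes unbounded. Theorem 3 describes the exact ground state. It does not say whether simulated annealing finds it.

## Appendix A: Gaussian representation of the overlaps

The letters $K$ and $c$ denote large and small positive constants, independent of $N$, and $A\lesssim B$ means $A\le KB$. A bar denotes the average over $m$, and $Z$ is a standard Gaussian variable. Passing to subsequences, we assume that $\theta$ converges. Put $w=U^\top\xi$.

**Lemma 1.** *There is a set of spectra, called regular, whose probability tends to one, with the following properties. Each regular spectrum determines numbers $v_m=1+\delta_m\in[c,K]$ such that, uniformly,*
$$\bar\delta=0,\quad\max_m|v_m-W_m^2|=o(\theta),\quad\max_m|\delta_m|\lesssim\theta,\quad\overline{\delta^2}\asymp\theta^2.\tag{4}$$
*If $\theta\to0$, then $\overline{\delta^2}\sim\theta^2$. Let $g$ have independent centred Gaussian entries with variances $v_m$. Given a regular spectrum:*

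*(a) $\sqrt Nw$ has the law of $g$ conditioned on $|g|^2=N$.*

*(b) The law of $w$ is at most $K$ times the law of $g/|g|$.*

*(c) Given $w$, the matrix $U$ is uniform among orthogonal matrices with $U^\top\xi=w$.*

*Proof.* Call a spectrum regular if it satisfies the two facts recalled above (1), with errors that tend to zero slowly enough. The denominator in (1) is then at least $(1-\theta_0)^2-o(1)$. Set
$$v_m=\frac\gamma{\gamma+\theta(z-x_m)},\qquad\text{so that}\qquad\frac{\delta_m}\theta=\frac{x_m-z}{\gamma+\theta(z-x_m)}.$$
At $z=\theta$, the average of the last expression is $o(1)$ by the sum rule. Its derivative in $z$ is at most $-c$ near that point. It therefore vanishes at some $z=\theta+o(1)$, and this choice gives the claims on $\delta$.

For $\gamma=1$, the matrix $U$ is Haar distributed and independent of the spectrum. The likelihood ratio with respect to that model is proportional to
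$$\exp\Big(\frac{T(\gamma-1)}{2\gamma}\xi^\top\hat C\xi\Big)\propto\exp\Big(\frac{N\theta}{2\gamma}\sum_mx_mw_m^2\Big).$$
Hence the law of the spectrum does not depend on $\xi$, and (c) holds. Given the spectrum, $w$ has density proportional to $e^{-Nq/2}$ on the sphere, where $q=\sum_mw_m^2/v_m$. This is (a).

For (b) we use the envelope of [16]. The direction $g/|g|$ has density proportional to $q^{-N/2}$. The ratio of the two densities is thus $e^{-Y}/\mathbb Ee^{-Y}$, where
$$Y=\tfrac N2(q-1-\log q)\ge0$$
and the mean refers to $g/|g|$. Under that law, $1/q$ is distributed as $\sum_mv_m\omega_m^2$, with $\omega$ uniform on the sphere. This variable lies in $[c,K]$, has mean one, and has variance $O(1/N)$. So $\mathbb EY\le K$, and Jensen's inequality gives $\mathbb Ee^{-Y}\ge e^{-K}$. ∎

From now on we fix a sequence of regular spectra. Except in the proof of Theorem 2(ii), **we replace $w$ by $g/|g|$**, keeping (c). By (b), an event whose probability vanishes in this surrogate model also has vanishing probability in the true one.

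For weights $0\le b_m\le K$, define
$$\Phi_b(y)=\frac1{\sqrt N}\sum_mb_m|y\cdot\hat\xi_m|,\qquad G_b(\rho)=\sqrt{\frac2\pi}\;\overline{b\sqrt{1+\rho^2\delta}},\qquad\Phi_b^0(y)=|y|\,G_b\Big(\frac{y\cdot\xi}{|y|}\Big).$$
Both $\Phi_b$ and $\Phi_b^0$ are convex and $K$-Lipschitz.

**Lemma 2.** *Fix a unit vector $y$, and put $\rho=y\cdot\xi$ and $u=\sqrt NU^\top y$. Let $u^0=\rho g+\sqrt{1-\rho^2}\,h$, where $h$ is a standard Gaussian vector independent of $g$.*

*(a) For every measurable set $A$,*
$$\mathbb P(u\in A\mid g)\le2\,\mathbb P\big(\mathrm{dist}(u^0,A)\le\big||g|-\sqrt N\big|+K\;\big|\;g\big).$$

*(b) $\mathbb P\big(|\Phi_b(y)-G_b(\rho)|>t/\sqrt N\big)\le Ke^{-ct^2}$.*

*(c) With probability tending to one, $|\Phi_b(y')-\Phi_b^0(y')|\le K|y'|\sqrt{n\log N/N}$ for all $n\ge1$ and all $y'$ that are the sum of an $n$-sparse vector and a multiple of $\xi$.*

*Proof.* Let $h^\perp$ be the projection of $h$ orthogonal to $w$. By Lemma 1(c), we may take
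$$u=\sqrt N\big(\rho w+\sqrt{1-\rho^2}\,h^\perp/|h^\perp|\big).$$
Then $|u-u^0|\le\big||g|-\sqrt N\big|+R$, where $R=|h\cdot w|+\big||h^\perp|-\sqrt N\big|$. Both terms have tails bounded by $Ke^{-ct^2}$, and $R$ is independent of $(g,u)$. Since $\mathbb P(R\le K)\ge1/2$, we obtain (a).

The sum $N^{-1}\sum_mb_m|u_m^0|$ has mean $G_b(\rho)$ and is a $K/\sqrt N$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and the bound on $|u-u^0|$ give (b).

For (c), apply (b) to an $N^{-1}$-net of the unit sphere in each of the $\binom Nn$ relevant subspaces. These nets have $N^{O(n)}$ points in total, so a union bound applies. ∎

Take now $b_m=1$. As a function of $\rho^2$, $G_1$ has derivative zero at the origin, since $\bar\delta=0$. Its second derivative is negative and of order $\theta^2$. Hence
$$G_1(\rho)-G_1(\rho')\asymp\theta^2(\rho'^4-\rho^4)\qquad\text{for }|\rho|\le|\rho'|\le1.\tag{5}$$
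Note that $\Phi_1(y)=\|V^\top y\|_1/\sqrt N$ can be computed from $V$.

## Appendix B: proof of Theorem 1

We have $\log|\mathcal X_k|=H+o(H)$, with $H\to\infty$ and $H=o(N)$. An overlap $|y\cdot\xi|\ge\rho$ requires at least $\rho k$ common sites. This happens for a fraction at most $2^k(k/N)^{\rho k}$ of the candidates. Therefore
$$\#\{y\in\mathcal X_k:|y\cdot\xi|\ge\rho\}\le e^{HE(\rho)+o(H)},\qquad E(\rho)=\frac{1-\rho^4}{1+\rho^4}\ge1-\rho.\tag{6}$$
The function $E$ is the one that appears for spiked tensors of order four in [6].

**Candidates with a high score.** Assume that $\theta\to0$ and $J\to\infty$. Fix a small $\epsilon>0$. Constants that multiply $\epsilon$ below do not depend on $\epsilon$.

Let $h_4(s)=(s^4-6s^2+3)/\sqrt{24}$, and let $\|\cdot\|$ be the Gaussian $L^2$ norm. Choose a smooth even function $\psi$, constant outside a bounded set, with $\mathbb E\psi(Z)=0$ and $\|\psi-h_4\|\le\epsilon$. Define the score
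$$S(y)=\frac1{\sqrt N}\sum_m\psi(\sqrt N\,y\cdot\hat\xi_m).$$
It is a function of $V$, and it is Lipschitz in $u$ with a constant that depends only on $\epsilon$. Call $y$ *high* if $S(y)\ge(1-3\epsilon)\sqrt{2J}$.

Put $P_\rho\psi(s)=\mathbb E\psi(\rho s+\sqrt{1-\rho^2}Z)$. Given $g$, the sum $N^{-1/2}\sum_m\psi(u_m^0)$ has independent terms. Its mean and variance are
$$A(\rho)=\frac1{\sqrt N}\sum_mP_\rho\psi(g_m),\qquad B(\rho)=\frac1N\sum_m\big[P_\rho(\psi^2)-(P_\rho\psi)^2\big](g_m).$$
The identity $\partial_\rho P_\rho\psi(s)=sP_\rho\psi'(s)-\rho P_\rho\psi''(s)$ shows that the $\rho$-derivatives of the summands are $O(1+|g_m|)$. Integrating over $\rho\in[0,1]$ gives
$$\mathbb E\sup_\rho|A-\mathbb EA|=O(1),\qquad\mathbb E\sup_\rho|B-\mathbb EB|=O(N^{-1/2}).$$

Let $\Psi(v)=\mathbb E\psi(\sqrt vZ)$. Then $\Psi(1)=0$ and $\Psi''(1)=\frac{\sqrt{24}}4\mathbb E[\psi h_4]$. By (4), uniformly in $\rho$,
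$$\mathbb EA(\rho)=\sqrt N\;\overline{\Psi(1+\rho^2\delta)}=\sqrt{2J}\,\big(\rho^4\,\mathbb E[\psi h_4]+o(1)\big),$$
$$\mathbb EB(\rho)=\|\psi\|^2-\|P_\rho\psi\|^2+o(1)=1-\rho^8+O(\epsilon).$$

There is thus an event $\mathcal E$, depending on $g$ and of probability tending to one, on which, for all $\rho\in[0,1]$,
$$|A(\rho)-\sqrt{2J}\rho^4|\le2\epsilon\sqrt{2J},\qquad B(\rho)\le1-\rho^8+K\epsilon,\qquad\big||g|-\sqrt N\big|\le J^{1/4}.$$
On $\mathcal E$, the true vector $\xi$ is high. For any other candidate, put $\rho=|y\cdot\xi|$ and apply Lemma 2(a) and Bernstein's inequality. The summands are $O(N^{-1/2})$ and $\sqrt{J/N}\to0$, so on $\mathcal E$
$$\mathbb P(y\text{ is high}\mid g)\le2\exp\Big(-J\,\frac{(1-\rho^4-K\epsilon)_+^2}{1-\rho^8+K\epsilon}\Big)\le2e^{-JE(\rho)+K\epsilon J}.$$
Combining this with (6), we obtain
$$\mathbb E\big[1_{\mathcal E}\,\#\{y\text{ high}:\rho\le|y\cdot\xi|\le\rho+\epsilon\}\big]\le e^{(H-J)E(\rho)+K\epsilon(H+J)}.\tag{7}$$

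**Proof of (i).** Fix $\eta>0$. It suffices to find an estimator with overlap at least $1-\eta$, since the Bayes estimator does at least as well on average.

Suppose that $\theta\to0$. For $\rho\le1-\eta$ we have $E(\rho)\ge\eta$, so (7) tends to zero if $\epsilon$ is small enough. The maximizer of $S$ over $\mathcal X_k$ is high, and therefore has overlap at least $1-\eta$.

Suppose instead that $\theta$ is bounded below, and minimize $\Phi_1$ over $\mathcal X_k$. By Lemma 2(b), the error $|\Phi_1-\Phi_1^0|$ is $O(\sqrt{H/N})$ on all of $\mathcal X_k$. By (5), the overlap tends to one.

**The likelihood of the true component.** Assume now that $\limsup J/H<1$, which forces $\theta\to0$. Let $Q_v$ be the law of $g$ after a uniform permutation of its entries. Let $F$ be the density of the direction of this vector with respect to the uniform law on the sphere. Given $\xi$, the matrix $V$ has density $L_\xi=F(V^\top\xi)$ with respect to Haar measure. We claim that, with probability tending to one,
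$$\log L_\xi\le J+\epsilon H.\tag{8}$$

Let $\phi$ be the standard Gaussian density and $\ell=dQ_v/d\phi^{\otimes N}$. Since $\mathbb E_{Q_v}[F/\ell]=1$, we have $\log F\le\log\ell+O_P(1)$. Let $p$ be the average of the $N$ densities of the $g_m$. Then
$$\log\ell=\log\frac{dQ_v}{dp^{\otimes N}}+\sum_m\log\frac p\phi(g_m).\tag{9}$$

The first term of (9) compares a permutation mixture with a product law. Finer bounds of this kind are given in [17], but an elementary one is enough here. We have $p^{\otimes N}=\mathbb E\,Q_{v^*}$, where $v^*$ is drawn from the $v_m$ with replacement. Sort both lists, and let $\mathcal F,\mathcal F^*$ be their empirical distribution functions. Convexity of relative entropy and data processing give
$$\mathrm{KL}(Q_v\|p^{\otimes N})\lesssim\mathbb E\sum_m(v_m-v_m^*)^2\lesssim\theta N\int\mathbb E|\mathcal F-\mathcal F^*|\lesssim\theta^2\sqrt N=o(H).$$
The positive part of the first term has mean at most $\mathrm{KL}+1$, so it is $o_P(H)$.

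For the second term, expand the Gaussian density in its variance. Since $\bar\delta=0$,
$$f:=\frac p\phi-1=\sqrt{3/8}\;\overline{\delta^2}\,h_4+O(\theta^3)\qquad\text{in }L^8(\phi).$$
Use $\log(1+f)\le\chi:=f-f^2/2+f^3/3$. The sum $\sum_m\chi(g_m)$ has mean
$$N\int(1+f)\chi\,\phi=N\big(\tfrac12\|f\|^2+O(\theta^6)\big)\sim J,$$
and variance at most $N\int\chi^2p=O(J)$. This proves (8).

**Proof of (ii).** We may assume that $J/H$ converges. If the limit is zero, declare every candidate high and let $\mathcal E$ be the sure event. Then (7) follows directly from (6). So (7) holds in all cases.

Let $\xi'$ be drawn from the posterior, which gives $y$ the weight $L_y/(|\mathcal X_k|\mathcal Z)$, with $\mathcal Z=|\mathcal X_k|^{-1}\sum_yL_y$. Since $\mathcal Z$ is the density of $V$, we have $\mathbb P(\mathcal Z<e^{-\epsilon H})\le e^{-\epsilon H}$. Since $(\xi',V)$ has the law of $(\xi,V)$, the vector $\xi'$ is high and satisfies (8) with probability tending to one. Summing (7) over overlaps above $\eta$ gives
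$$\mathbb P(|\xi\cdot\xi'|\ge\eta)\le o(1)+K\epsilon^{-1}\exp\big(-(H-J)(1-E(\eta))+K\epsilon H\big).$$
This tends to zero for small $\epsilon$, so $\xi\cdot\xi'\to0$. Finally, every unit estimator satisfies
$$\mathbb E(\hat y\cdot\xi)^2\le\mathbb E\big\|\mathbb E[\xi\xi^\top\mid V]\big\|_F\le\big(\mathbb E(\xi\cdot\xi')^2\big)^{1/2}\to0.$$
The spectrum was fixed throughout, so the estimator may depend on it. ∎

## Appendix C: proof of Theorem 2

**The algorithm.** We use a limited exhaustive search, as in [7,8]. Write $k=d_1+\dots+d_L$ with $D\le d_l\le2D$. Successively choose $y_l$ to minimize $\Phi_1$ among vectors that have $d_l$ entries $\pm1$, all other entries zero, and support disjoint from those of the earlier vectors.

At step $l$, at least $d_l$ sites of the support of $\xi$ are unused. Some admissible vector therefore has squared normalized overlap $d_l/k$. On $4D$-sparse unit vectors, the error in Lemma 2(c) is
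$$O\big(\sqrt{D\log N/N}\big)=o(\theta^2D^2/k^2).$$
By (5), it follows that $|y_l\cdot\xi|=(1-o(1))\,d_l/\sqrt k$, uniformly in $l$.

For $l\ge2$, replace $y_l$ by $-y_l$ if $\Phi_1(y_1-y_l)<\Phi_1(y_1+y_l)$. The fourth powers of the normalized overlaps of $y_1\pm y_l$ differ by at least $cD^2/k^2$. By (5) again, all the $y_l\cdot\xi$ end up with the same sign. The vector $\hat y=k^{-1/2}\sum_ly_l$ proves (i).

**Reduction to spherical harmonics.** For (ii) we use the true law, given a regular spectrum. Let $F$ now be the true density of $V^\top\xi$. Write $F=\sum_jF_j$ for its expansion in spherical harmonics. Only even degrees occur. The density of $V$ is $\mathbb E_\xi F(V^\top\xi)$.

If $j>D$, the function $F_j(V^\top\xi)$ is orthogonal to all polynomials of degree at most $D$. Indeed, under $V\mapsto VO$, harmonics of degree $j$ form an irreducible representation. A plane rotation has frequency $j$ in this representation, and only frequencies up to $D$ on those polynomials. Schur's lemma gives the claim.

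By Cauchy–Schwarz and the Funk–Hecke formula, it remains to show that
$$\sum_{2\le j\le D}\|F_j\|^2\;\mathbb E\,\mathcal P_j(\xi\cdot\xi')\to0.\tag{10}$$
Here norms refer to the uniform law on the sphere, $\xi'$ is an independent copy of $\xi$, and $\mathcal P_j$ is the Gegenbauer polynomial with $\mathcal P_j(1)=1$.

**The prior.** The monomial $t^j$ is a nonnegative combination of the $\mathcal P_l(t)$, and the coefficient of $\mathcal P_j$ is at least $2^{-j}$. Each $\mathcal P_l$ is a positive definite kernel, so $\mathbb E\mathcal P_j(\xi\cdot\xi')\le2^j\,\mathbb E(\xi\cdot\xi')^j$.

The number $\nu$ of common sites is hypergeometric. Hence, for $0\le s\le1$,
$$\mathbb E\cosh(sk\,\xi\cdot\xi')=\mathbb E(\cosh s)^\nu\le e^{k^2s^2/N}.$$
Taking $sk=\min(k,\sqrt{jN})$ gives, for even $j$,
$$\mathbb E\,\mathcal P_j(\xi\cdot\xi')\le\Big(\frac{Kj}{\min(k,\sqrt{jN})}\Big)^j.\tag{11}$$

**The harmonics.** Let $j=2n\le N$. A homogeneous harmonic polynomial has the form $h(u)=\langle\mathsf A,u^{\otimes j}\rangle$, with $\mathsf A$ symmetric and traceless. Its mean square under the standard Gaussian law is $j!\,|\mathsf A|^2$. Its mean square on the sphere of radius $\sqrt N$ is therefore at least $3^{-j}j!\,|\mathsf A|^2$.

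Let $\chi(t)=\mathbb Ee^{it|g|^2}$. Wick's formula gives
$$\mathbb E\big[h(g)e^{it|g|^2}\big]=\chi(t)\,(j-1)!!\,\langle\mathsf A,\Sigma^{\otimes n}\rangle,\qquad\Sigma=\mathrm{diag}\Big(\frac{v_m}{1-2itv_m}\Big).$$
Since $\mathsf A$ is traceless, we may replace $\Sigma$ by its traceless part $\Delta$. The map $v\mapsto v/(1-2itv)$ is 1-Lipschitz, so the entries of $\Delta$ are $O(\theta)$, uniformly in $t$.

We have $\int|\chi|\lesssim N^{-1/2}$. By the local central limit theorem, the density of $|g|^2$ at its mean $N$ is at least $cN^{-1/2}$. Using Lemma 1(a), Fourier inversion, and an average over permutations $\pi$, we obtain
$$\|F_j\|^2\le K3^j\sup_t|\mathsf B_n|^2,\qquad\mathsf B_n=\frac{(j-1)!!}{\sqrt{j!}}\;\mathbb E_\pi\,\mathrm{Sym}\,\Delta_\pi^{\otimes n}.$$

The Hermite expansion of the inner product of two Gaussian likelihood ratios gives
$$\sum_n\zeta^n|\mathsf B_n|^2=\mathbb E_\pi\prod_m\big(1-\zeta\Delta_m\Delta_{\pi(m)}^*\big)^{-1/2}.$$
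The identity for each coefficient is polynomial, so it remains valid for complex $\Delta$.

The sum $\sum_m\Delta_m\Delta^*_{\pi(m)}$ has mean zero and changes by $O(\theta^2)$ under a transposition. By Maurey's inequality for permutations [18], it is sub-Gaussian with variance proxy $O(N\theta^4)$. The right-hand side is thus at most $\exp(KN\zeta^2\theta^4)$ for $0<\zeta\le c/\theta^2$. Taking $\zeta=c\,\theta^{-2}\sqrt{n/N}$ yields
$$\|F_j\|^2\le(KN\theta^4/j)^{j/4}.$$

With (11), the $j$th term of (10) is at most the $j$th power of
$$K\max\big(\theta(ND^3)^{1/4}/k,\ (D/N)^{1/4}\big).$$
This quantity tends to zero, which proves (ii). ∎

## Appendix D: proof of Theorem 3

We take $b_m=W_m$ and drop the subscript. Replacing $W_1$ by zero, the large-$N$ convention of [1], changes $\Phi$ by $O(N^{-1/2})$ on the unit ball and affects none of the steps below. Let $e_i$ denote the coordinate vectors.

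**Duality.** Maximizing over the signs first shows that
$$\max_\sigma\|M\|_4=\max_{\|y\|_{4/3}=1}\Phi(y).$$
Given a ground state, set $y_i=M_i^3/\|M\|_4^3$. Then $y$ attains the maximum on the right, and $\Phi(y)=y\cdot M$. Also $\Phi(y')\ge y'\cdot M$ for every $y'$. Hence $M$ is a subgradient of $\Phi$ at $y$.

Removing the $n$ largest entries of any vector $z$ leaves a vector of Euclidean norm at most
$$n^{-1/4}\|z\|_{4/3}.\tag{12}$$
Apply this and Lemma 2(c) with $n=\lceil\sqrt N\rceil$. It follows that $\Phi-\Phi^0\to0$ uniformly on the vectors $y'+t\xi$ with $\|y'\|_{4/3}\le1$ and $|t|\le1$.

We have $c\le|y|\le1$, because $\Phi(y)\ge\Phi(e_1)\ge c$. The second derivatives of $\Phi^0$ are bounded near $y$. Comparing difference quotients in the direction $\xi$ therefore gives
$$M\cdot\xi=\sqrt{\frac2\pi}\;\rho\;\overline{Wv\,(1+\rho^2\delta)^{-1/2}}+o(1),\qquad\rho=\frac{y\cdot\xi}{|y|}.\tag{13}$$
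Testing the maximum on the coordinate vector that carries the largest entry of $\xi$ gives
$$|y|\,G(\rho)\ge G(a)-o(1).\tag{14}$$

**Proof of (i).** The function $G$ converges uniformly to
$$\sqrt{2/\pi}\int W\sqrt{1+\rho^2(W^2-1)}\,d\mu.$$
This limit is strictly concave in $\rho^2$. By the sum rule, its derivative vanishes at $\rho^2=1$, so it is strictly increasing in $|\rho|$. By (14), $|\rho|\ge a-o(1)$.

Put $s=1+\rho^2(W^2-1)$, so that $\int s\,d\mu=1$. Hölder's inequality gives
$$1=\int W^2d\mu\le\Big(\int W^3s^{-1/2}d\mu\Big)^{2/3}.$$
With (13), this proves the lower bound. The upper bound is $|M\cdot\xi|\le\Phi(\xi)\to\sqrt{2/\pi}$.

**Selection of one site.** Now let $\theta\to0$. Expanding with (4) gives $G(0)\to\sqrt{2/\pi}$ and, uniformly in $\rho$,
$$G(\rho)-G(0)=\Gamma(\rho)+o(\theta^2),\qquad\Gamma(\rho)=\sqrt{\frac2\pi}\;\frac{\theta^2\rho^2(2-\rho^2)}8.\tag{15}$$
By (14), $|y|\to1$. Since $|y|^2\le\|y\|_\infty^{2/3}$, there is a site $i$ such that
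$$y=\pm\frac{e_i+z}{(1+t^{4/3})^{3/4}},\qquad z_i=0,\qquad t=\|z\|_{4/3}\to0.$$
Equation (13) becomes
$$|M\cdot\xi|=\sqrt{2/\pi}\;|\xi_i|+o(1).\tag{16}$$

We next show that $i$ nearly maximizes $\Phi(e_j)$. Put $\eta_n=\theta^2+\sqrt{n\log N/N}$, with $n\ll N/\log N$. On $(n+1)$-sparse vectors $y'$, Lemma 2(c) and (15) give $\big|\Phi(y')-G(0)|y'|\big|\lesssim\eta_n|y'|$.

Let $u\ne0$ be $n$-sparse, with $u_i=0$ and $|u|\le1$, and put $\tau=\max(|u|,\sqrt{\eta_n})$. By convexity,
$$\Phi(e_i+u)-\Phi(e_i)\le\frac{|u|}\tau\Big[\Phi\Big(e_i+\frac{\tau u}{|u|}\Big)-\Phi(e_i)\Big]\lesssim|u|\,\tau\le|u|^2+\sqrt{\eta_n}\,|u|.\tag{17}$$

Split $z=z'+z''+z'''$ into its $\lceil N^{1/3}\rceil$ largest entries, the next $\lceil N^{2/3}\rceil$, and the rest. By (12), their norms are at most $t$, $tN^{-1/12}$ and $tN^{-1/6}$. By convexity, $\Phi(e_i+z)$ is at most the average of $\Phi$ at $e_i+3z'$, $e_i+3z''$ and $e_i+3z'''$. Use (17) at the first two points and the Lipschitz bound at the third. This gives
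$$\Phi(e_i+z)\le\Phi(e_i)+K(t^2+\beta t),\qquad\beta=\theta+N^{-1/6}(\log N)^{1/4}.$$
Dividing by $(1+t^{4/3})^{3/4}$, and using $t\to0$, we find
$$\max_j\Phi(e_j)\le\Phi(y)\le\Phi(e_i)+K\beta t-ct^{4/3}\le\Phi(e_i)+K\beta^4.\tag{18}$$
Here $\beta^4=o(\theta^2+N^{-1/2})$.

**Fluctuations between sites.** Put $\Lambda=\sqrt{2(1-3/\pi)\log N/N}$. We claim that
$$\max_j\big[\Phi(e_j)-G(\xi_j)\big]\le(1+o_P(1))\Lambda,\qquad\max_j\Phi(e_j)\ge G(0)+(1-o_P(1))\Lambda.\tag{19}$$

For the first bound, let $u=\sqrt NU^\top e_j$. Since $|u|^2=N$,
$$\Phi(e_j)=\Xi(u):=\frac1N\sum_m\Big[W_m|u_m|-\frac{u_m^2-1}{\sqrt{2\pi}}\Big].$$
Moving $u$ by $O((\log N)^{1/4})$ changes $\Xi$ by $o(\Lambda)$. The terms of $\Xi(u^0)$ are independent and uniformly subexponential, and $\mathbb E\,\Xi(u^0)=G(\xi_j)$. The variance of each bracket tends to
$$\mathrm{Var}\big(|Z|-Z^2/\sqrt{2\pi}\big)=1-3/\pi,$$
the constant in Geary's test of normality [15].

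Work on the event $\big||g|-\sqrt N\big|\le(\log N)^{1/4}$, whose probability tends to one. Lemma 2(a) and Bernstein's inequality bound the probability of a deviation above $s\Lambda$ by $N^{-s^2+o(1)}$. A union bound with $s>1$ proves the first claim.

For the second bound, let $I=\{j:\xi_j^2\le2/N\}$, so that $|I|\ge N/2$. First replace $U$ by a Haar matrix $U_0$, and let $X_j$ be the resulting value of $\Phi(e_j)-G(0)$. A row of $U_0$ has the law of $h/|h|$. Linearizing in $|h|^2/N$ gives
$$X_j=\frac1N\sum_m\Big[W_m\big(|h_m|-\sqrt{2/\pi}\big)-\frac{G(0)}2(h_m^2-1)\Big]+O(N^{-4/5}),$$
outside an event of superpolynomially small probability. Cramér's moderate deviation theorem [19] then gives $\mathbb P(X_j>s\Lambda)=N^{-s^2+o(1)}$ for fixed $s>0$.

Given another row, row $j$ is uniform in a hyperplane. Adding an independent normal coordinate makes it uniform on the whole sphere, and moves it by at most $K/\sqrt N$ with probability at least $1/2$. So the conditional probability that $X_j>s\Lambda$ is also at most $N^{-s^2+o(1)}$. For $s<1$, the second moment method gives
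$$\mathbb P\big(\max_IX_j>s\Lambda\big)\ge N^{-o(1)}.$$
This maximum is a $K$-Lipschitz function of $U_0$, and it is invariant under changes of column signs. By concentration on $SO(N)$ [18], it deviates from its median by more than $t$ with probability at most $Ke^{-cNt^2}$. Hence $\max_IX_j\ge(1-o_P(1))\Lambda$.

To return to $U$, take $w$ independent of $U_0$ and put $w_0=U_0^\top\xi$. Let $\mathcal R$ be the reflection that exchanges $w_0$ and $w$. Then $U^\top=\mathcal RU_0^\top$ has the required law. Let $u$ be the row of $U_0$ that maximizes $X_j$ over $I$. We have $|u\cdot w_0|\le\sqrt{2/N}$, $u\cdot w=O_P(N^{-1/2})$, and $|w-w_0|\to\sqrt2$. Thus $|\mathcal Ru-u|=O_P(N^{-1/2})$, which completes the proof of (19).

**Proof of (ii).** The function $\Gamma$ increases on $[0,1]$, and (3) says that $\Gamma(a)=(\theta/\theta_*)^2\Lambda$. For fixed $\epsilon>0$, at most $\epsilon^{-2}$ sites have $|\xi_j|\ge\epsilon$. By Lemma 2(b) and (15), all of them satisfy
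$$\Phi(e_j)=G(0)+\Gamma(\xi_j)+o_P(\theta^2+\Lambda).\tag{20}$$

Suppose that $\limsup\theta/\theta_*<1$. By (20), these sites have $\Phi(e_j)\le G(0)+(1-c)\Lambda$. By (18) and the second bound in (19), the selected site $i$ is not one of them. Hence $\xi_i\to0$.

Suppose that $\liminf\theta/\theta_*>1$. Compare $i$ with the site that carries the largest entry of $\xi$. Equations (18)–(20) give
$$\Gamma(\xi_i)\ge\Gamma(a)-\Lambda-o_P(\theta^2)\ge c\,\theta^2.$$
So $|\xi_i|$ exceeds a fixed $\epsilon$, and (20) applies to $i$ as well. Then (18) gives $\Gamma(\xi_i)\ge\Gamma(a)-o_P(\theta^2)$, that is, $|\xi_i|\to a$.

In both cases, (16) concludes the proof. ∎
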